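# Short Proofs for the VC Dimension of Sparse Polynomials and Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Karpinski and Werther on approximating regression by sparse univariate polynomials. Its core, a linear bound on the capacity of the $t$-sparse polynomials, follows from Descartes' rule of signs and the fact that an interval containing the smallest and the largest of three numbers also contains the third. The argument needs no case analysis and no counting of labelings, and it lowers their bound from $48t-9$ to $24t-8$. For bounded squared loss we also derive a degree-independent sample bound directly from Hoeffding's inequality, without any theorem of Vapnik–Chervonenkis theory. Short proofs of the known bounds $3t$ and $4t-1$ on the VC dimension are included.

## 1 Introduction

Our subject is the number of random examples needed to fit a real polynomial with few terms and unrestricted degree.

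In the model of [Vap 82], examples $(x,y)$ are drawn independently from an unknown distribution, and one looks for a function $f$ in a given class with small mean squared error. The sample should be large enough for the empirical errors to approximate the true errors uniformly over the class. Vapnik's bounds on this sample size are expressed through a Vapnik–Chervonenkis (VC) dimension [VC 71], called the capacity of the class.

**Definition 1.** A family $C$ of sets *shatters* a finite set $S$ if every subset of $S$ has the form $S\cap c$ with $c\in C$. The *VC dimension* of $C$ is the supremum of the sizes of the sets it shatters.

For $t\ge1$, let $\mathcal P_t\subset\mathbb R[x]$ consist of the polynomials with at most $t$ nonzero terms. As $f$ ranges over $\mathcal P_t$ we obtain three families of sets, whose VC dimensions we denote as follows.

- $\mathrm{VC}_\ge(\mathcal P_t)$ refers to the sets $\{(x,y): y\ge f(x)\}$.
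- $\epsilon\text{-VC}(\mathcal P_t)$ refers to the bands $\{(x,y): |y-f(x)|\le\epsilon\}$, for a fixed $\epsilon>0$.
- The *capacity* $\mathrm{cap}(\mathcal P_t)$ refers to the sets $\{(x,y,\epsilon): |y-f(x)|\le\epsilon\}$, so that each point carries its own tolerance.

Clearly $\epsilon\text{-VC}(\mathcal P_t)\le\mathrm{cap}(\mathcal P_t)$. All our bounds also hold if these sets are defined by strict inequalities.

Karpinski and Werther [KW 89] proved
$$3t\le \mathrm{VC}_\ge(\mathcal P_t)\le 4t-1,\qquad 3t\le\epsilon\text{-VC}(\mathcal P_t)\le 48t-9 .$$
Their main theorem (Theorem 12) asserts that small samples suffice for the uniform approximation of regression by sparse polynomials. It is stated in words, and its proof consists of the last upper bound together with an appeal to [Vap 82]. That upper bound rests on a lemma about four functions, proved by inspecting $2^8$ cases.

The standard alternative is to regard a band as an intersection of two sets. Two alternating labelings give $\mathrm{VC}_\ge(\mathcal P_t)\le 4t$. The Sauer–Shelah lemma, applied to both edges of the band, then gives $2^d\le(ed/4t)^{8t}$ for a shattered set of size $d\ge4t$, whence $d<40t$ (cf. [vdVW 09] for this method). The VC uniform convergence theorem turns this into a sample bound. For related uses of Descartes' rule see [Sch 02].

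Our proof of the capacity bound (Lemma 6) uses three polynomials and needs neither the case inspection nor the Sauer–Shelah lemma. For a reader who accepts the appeal to [Vap 82], this one lemma proves the regression theorem. For bounded loss we remove that appeal as well. We use only two named results.

**Descartes' rule.** A nonzero real polynomial has at most as many positive zeros as there are sign changes in its sequence of nonzero coefficients. In particular, if it has at most $m$ terms, then it has at most $m-1$ positive zeros and at most $m-1$ negative zeros.

**Hoeffding's inequality** [Ho 63]. The average of $n$ independent $[0,1]$-valued random variables differs from its expectation by more than $\kappa$ with probability at most $2e^{-2n\kappa^2}$.

Section 2 treats $\mathrm{VC}_\ge(\mathcal P_t)$. Section 3 bounds the capacity and ends with the main theorem. It uses Section 2 only for the lower bound $3t$.

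## 2 Bounds on $\mathrm{VC}_\ge(\mathcal P_t)$

**Remark 2.** Given a shattered set of points $(x_i,y_i)$, fix one polynomial for each labeling and raise all the $y_i$ slightly. No label changes, and every inequality becomes strict. We may therefore take shattering to mean that the differences $f(x_i)-y_i$ realize every pattern of nonzero signs.

### 2.1 The lower bound

The construction is that of [KW 89], with a limit in place of explicit estimates.

**Lemma 3.** $\mathrm{VC}_\ge(\mathcal P_t)\ge 3t$.

*Proof.* The eight monomials $g=cx^j$ with $c\in\{1,3\}$ and $0\le j\le3$ shatter $T=\{(-1,0),(1,2),(4,14)\}$. Indeed, $g(-1)>0$ iff $j$ is even, $g(1)>2$ iff $c=3$, and $g(4)>14$ iff $j\ge2$.

Let $S$ be shattered by finitely many $f\in\mathcal P_t$. After rescaling $x$, assume $|x|<1/2$ on $S$. For even $N$, add the three points $(u,(2u)^Nv)$ with $(u,v)\in T$, and consider the polynomials $f+(2x)^Ng\in\mathcal P_{t+1}$. On $S$ they tend to $f$ as $N\to\infty$. At a new point, the value minus the ordinate is
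$$f(u)+(2u)^N\bigl(g(u)-v\bigr).$$
So for large even $N$, the choice of $f$ decides the old labels and the choice of $g$ decides the three new ones. Induction on $t$ completes the proof. $\square$

### 2.2 The upper bound

The reduction to even and odd polynomials comes from [KW 89]. A pigeonhole argument replaces their subsequent analysis of plane regions.

**Lemma 4.** $\mathrm{VC}_\ge(\mathcal P_t)\le 4t-1$.

*Proof.* Suppose that $4t$ points are shattered. Their abscissae are distinct. The difference of two polynomials realizing the two alternating labelings has at most $2t$ terms and has a zero in each of the $4t-1$ open gaps. By Descartes' rule the middle zero is $0$. The points are therefore $(a_i,u_i)$ and $(-b_i,v_i)$, where $0<a_1<\dots<a_{2t}$ and $0<b_1<\dots<b_{2t}$.

For $\alpha,\beta\in\{\pm1\}$ choose $f_{\alpha,\beta}\in\mathcal P_t$ such that, for all $i$,
$$(-1)^i\alpha\,\bigl(f_{\alpha,\beta}(a_i)-u_i\bigr)>0,\qquad (-1)^i\beta\,\bigl(f_{\alpha,\beta}(-b_i)-v_i\bigr)>0. \tag{1}$$
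Put $h=f_{\alpha,\beta}-f_{-\alpha,-\beta}$. Both $h(x)$ and $h(-x)$ have $2t-1$ positive zeros, so both have exactly $2t$ terms, with alternating signs. Hence all exponents of $h$ have the same parity, and every term of $f_{\alpha,\beta}$ is a term of $h$.

Being even or odd, $h$ alternates in sign along the $b_i$ as well as along the $a_i$. Its $i$-th positive zero thus lies in $(a_i,a_{i+1})\cap(b_i,b_{i+1})$. In particular $h(a_1)$ and $h(b_1)$ have the same sign, and (1) determines the parity. We obtain
$$\max(a_i,b_i)<\min(a_{i+1},b_{i+1}),\qquad f_{\alpha,\beta}(-x)=\alpha\beta f_{\alpha,\beta}(x). \tag{2}$$

Call $(\alpha,\beta)$ *good at $i$* if $(-1)^i\alpha u_i\ge0$ or $(-1)^i\beta v_i\ge0$. In that case, by (1) and (2), $f_{\alpha,\beta}$ has sign $(-1)^i\alpha$ at some $c_i\in\{a_i,b_i\}$.

At most one of the four pairs fails to be good at a given $i$. So for each $i<2t$, at least two pairs are good at both $i$ and $i+1$. Some pair therefore has this property for at least $\lceil 2(2t-1)/4\rceil=t$ values of $i$. Its polynomial changes sign in each of the corresponding intervals $(c_i,c_{i+1})$, which are disjoint by (2). This gives a nonzero member of $\mathcal P_t$ with $t$ positive zeros, a contradiction. $\square$

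## 3 Approximating Regression by Sparse Polynomials

We first bound the capacity. The lower bound is transferred from Section 2 by a vertical shift, as in [KW 89].

**Lemma 5.** $\epsilon\text{-VC}(\mathcal P_t)\ge3t$ for every $\epsilon>0$.

*Proof.* Take $3t$ shattered points $(x_i,y_i)$ from Lemma 3. Multiply the ordinates and the finitely many shattering polynomials by a small positive constant, so that always $|f(x_i)-y_i|<\epsilon$. Then $|f(x_i)-(y_i-\epsilon)|=\epsilon+f(x_i)-y_i$. Hence the bands shatter the points $(x_i,y_i-\epsilon)$. $\square$

The next lemma is the heart of the paper. The plan of forcing intersections by periodic labelings is due to [KW 89]. We choose the labelings so that each of three polynomials in turn is the only one to miss.

**Lemma 6.** $\mathrm{cap}(\mathcal P_t)\le 24t-8$.

*Proof.* Let $d\ge3$ triples $(x_i,y_i,\epsilon_i)$ be shattered, with $x_1\le\dots\le x_d$, and put $I_i=[y_i-\epsilon_i,\,y_i+\epsilon_i]$. Choose $f_0,f_1,f_2\in\mathcal P_t$ with
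$$f_j(x_i)\notin I_i\iff i\equiv j \pmod 3 .$$
Their pairwise differences are nonzero and have at most $2t$ terms. By Descartes' rule,
$$\Delta=(f_0-f_1)(f_1-f_2)(f_2-f_0)$$
has at most $3(4t-2)+1=12t-5$ distinct real zeros.

Every open interval $(x_i,x_{i+2})$ contains a zero of $\Delta$. Otherwise the three polynomials keep one order $f_a\le f_b\le f_c$ on $[x_i,x_{i+2}]$, by continuity (or trivially, if $x_i=x_{i+2}$). Take $m\in\{i,i+1,i+2\}$ with $m\equiv b \pmod 3$. Then the interval $I_m$ contains $f_a(x_m)$ and $f_c(x_m)$ but not the value $f_b(x_m)$ between them, which is impossible.

The intervals $(x_1,x_3),(x_3,x_5),\dots$ are disjoint. Hence $\lfloor (d-1)/2\rfloor\le12t-5$, that is, $d\le24t-8$. $\square$

Since $24t-8<48t-9$, every conclusion obtained by inserting the bound of [KW 89] into the inequalities of [Vap 82] now follows. The rest of this section proves the conclusion for bounded loss without those inequalities. Its two devices are classical. Cutting the line at quantiles comes from the usual proof of the Glivenko–Cantelli theorem. Integrating over level sets is standard for VC-major classes (cf. [Du 87], [Ba 16]).

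Let $P$ be a Borel probability measure on $\mathbb R^2$, and let $(x_1,y_1),\dots,(x_n,y_n)$ be independent examples drawn from $P$. Write
$$\nu(\varphi)=\frac1n\sum_{i=1}^n\varphi(x_i,y_i)-\int\varphi\,dP .$$
Call $A\subseteq\mathbb R$ *$k$-simple* if its indicator $1_A$ changes value at most $k$ times along every increasing sequence. We regard $1_A$ as a function of the coordinate $x$.

**Lemma 7.** Let $w:\mathbb R^2\to[0,1]$ be a Borel function, $n\ge k\ge1$ and $0<\eta<1$. With probability at least $1-\eta$, all $k$-simple sets $A$ satisfy
$$|\nu(w1_A)|\le2\kappa,\qquad\text{where }\ \kappa=\sqrt{\frac{k\ln(2en/k)+\ln(4/\eta)}{n}} .$$

*Proof.* The quantiles of $x$ of orders $1/n,\dots,(n-1)/n$ divide $\mathbb R$ into fewer than $2n$ cells, each a single point or an open interval of probability at most $1/n$. A union of cells is determined by whether it contains the first cell and by the places where its indicator changes. So the number of $k$-simple unions of cells is at most
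$$2\sum_{j\le k}\binom{2n}{j}\le2(2en/k)^k .$$
By Hoeffding's inequality and the union bound, with probability at least $1-\eta$ all such unions $B$ satisfy $|\nu(w1_B)|\le\kappa$.

Given a $k$-simple set $A$, let $A^-$ be the union of the cells contained in $A$, and $A^+$ the union of the cells meeting $A$. Both are $k$-simple, since their indicators are obtained by evaluating $1_A$ at a suitable point of each cell. The indicator $1_A$ changes within every cell of $A^+\setminus A^-$. There are thus at most $k$ such cells, none is a single point, and their total probability is at most $k/n\le\kappa$. Therefore
$$-2\kappa\le\nu(w1_{A^-})-\kappa\le\nu(w1_A)\le\nu(w1_{A^+})+\kappa\le2\kappa. \qquad\square$$

We can now state the main theorem in quantitative form. Denote the true and empirical errors by
$$R(f)=\int(y-f(x))^2\,dP,\qquad R_n(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$

**Theorem 8.** Let $t\ge1$.

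**(a)** For every $\epsilon>0$,
$$3t\le\epsilon\text{-VC}(\mathcal P_t)\le\mathrm{cap}(\mathcal P_t)\le24t-8 .$$

**(b)** Let $\mathcal F\subseteq\mathcal P_t$ be nonempty and $\tau>0$. Suppose that each $f\in\mathcal F$ satisfies $(y-f(x))^2\le\tau$ almost surely under $P$. Let $n\ge4t$ and $0<\eta<1$. Then with probability at least $1-\eta$,
$$\sup_{f\in\mathcal F}|R_n(f)-R(f)|\le\delta:=70\,\tau\sqrt{\frac{4t\ln\bigl(en/(2t)\bigr)+\ln(12/\eta)}{n}} . \tag{3}$$
On the same event, every $\hat f\in\mathcal F$ with $R_n(\hat f)\le\inf_{\mathcal F}R_n+\gamma$ satisfies
$$\|\hat f-r\|^2\le\inf_{f\in\mathcal F}\|f-r\|^2+2\delta+\gamma, \tag{4}$$
where $r(x)=E[y\mid x]$ is the regression function and the norm is that of $L^2(P)$.

*Proof.* Part (a) is Lemmas 5 and 6.

For (b), rescale $y$ and $\mathcal F$ so that $\tau=1$. By continuity, $|y-f(x)|\le1$ on the support of $P$ for every $f\in\mathcal F$. The sample lies in this support almost surely, and we work there. Fix $f_0\in\mathcal F$ and put $z=y-f_0(x)$ and $w=(1+z)/2$. Apply Lemma 7, with $k=4t$ and with $\eta/3$ in place of $\eta$, to each of the three $[0,1]$-valued weights $1$, $w$ and $z^2$. With probability at least $1-\eta$ all three conclusions hold, with $\kappa=\delta/70$.

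Let $f\in\mathcal F$ and $g=f-f_0$. The derivative $g'$ has at most $2t$ terms, so it vanishes identically or has at most $4t-1$ real zeros. Thus $\mathbb R$ is covered by at most $4t$ closed intervals on which $g$ is monotone, and every level set $A_s=\{x:g(x)>s\}$ is $4t$-simple. On the support we have $|g(x)|\le2$, so
$$(y-f(x))^2=(z+2)^2+\int_{-2}^{g(x)}2(s-z)\,ds=z^2+8w+2\int_{-2}^{2}(s+1-2w)\,1_{A_s}(x)\,ds .$$
Apply $\nu$ and exchange it with the integral. The bounds of Lemma 7 for the sets $\mathbb R$ and $A_s$ give
$$|R_n(f)-R(f)|\le2\kappa\Bigl(1+8+2\int_{-2}^2\bigl(|s+1|+2\bigr)\,ds\Bigr)=70\kappa .$$
This is (3). It implies $R(\hat f)\le\inf_{\mathcal F}R+2\delta+\gamma$, and (4) follows from the identity $R(f)=R(r)+\|f-r\|^2$. $\square$

In particular, for $0<\theta\le1/2$, a sample of size $O\bigl(\theta^{-2}(t\ln(1/\theta)+\ln(1/\eta))\bigr)$ gives $\delta\le\theta\tau$. This size depends neither on the degrees nor on the distribution. The constant $70$ is not optimized, and sharper constants result from inserting (a) into the inequalities of [Vap 82]. The same substitution covers unbounded losses under Vapnik's moment conditions, since (a) carries no boundedness assumption.
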